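# A Short Proof of the Width Bounds for AND/OR Search Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper gives a short, self-contained proof of Dechter's bound on the size of AND/OR search graphs. For a graphical model with $n$ variables of at most $k$ values each, and a legal tree of induced width $w$, merging by context is sound and leaves at most $nk^w$ OR nodes and $nk^{w+1}$ AND nodes. This is the original $O(n\cdot k^w)$ bound, in which a factor $k$ is treated as a constant. The proof replaces graph separation by one inclusion relating a variable to its child. The same inclusion yields the tree-width bound for a suitable legal tree and the path-width bound for a suitable chain. The ingredients are known, and the contribution is the shorter route.

## 1 Introduction

A search algorithm for a constraint network or a belief network often meets the same subproblem along many paths. Merging these occurrences turns its search tree into a smaller search graph. The main result of [Dechter2004] says how small. AND/OR search nodes with the same context can be merged, and the resulting graph is bounded exponentially by the induced width of the guiding tree (Theorems 8 and 9 there). With the best tree the exponent is governed by the tree-width, and with the best chain by the path-width (Corollary 1 there).

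The established argument [Dechter2004, Dechter & Mateescu2004, Dechter & Mateescu2007] has three steps. It shows that a context separates all the descendants of a variable from the remaining ancestors. It concludes that equal contexts give equal subproblems. Finally, it uses two identities that equate the least induced width of a legal tree with the tree-width, and that of a chain with the path-width.

We prove the same results with no separation statement and neither identity. We check only that whatever a variable remembers is either the value of its parent or something its parent remembered. This condition involves one tree arc at a time, and it can be read off an induced graph or a tree-decomposition. It is borrowed from factorised databases [Olteanu & Závodný2015], but no result from the literature is used in our proofs.

Section 2 fixes the definitions. Section 3 shows that the local condition permits merging. Section 4 derives the width bounds and shows that the extra factor $k$ for AND nodes is unavoidable. Section 5 discusses related work.

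## 2 Preliminaries and Background

A **graphical model** has $n\ge 1$ variables and a set of real-valued functions. Each variable $X$ has a nonempty domain $D_X$ of at most $k$ values. Each function is defined on a nonempty set of variables, its *scope*. The value 0 marks an inconsistent tuple, so constraints are 0/1 functions. The *primal graph* $G$ has an arc between any two variables that share a scope. We write $a[K]$ for the restriction of an assignment $a$ to a set $K$.

**Legal trees.** A rooted tree $T$ on the variables is *legal* if every arc of $G$ joins a variable to one of its ancestors. Ancestors and descendants are always strict. A *chain* is a path rooted at one end. In a legal tree, each scope lies on one path from the root. The *bucket* of $X$ holds the functions whose deepest variable is $X$.

**Induced width.** Let $G^T$ be $G$ together with the arcs of $T$, ordered by a depth-first preorder of $T$. Its *induced graph* is built by visiting the nodes from last to first and joining all the earlier neighbors of the visited node to one another. A node gains no arcs after its visit, so in the induced graph

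$$\text{any two earlier neighbors of a node are adjacent.}\tag{$*$}$$

The *induced width* $w_T(G)$ is the largest number of earlier neighbors of a node in this graph.

**Tree-width and path-width.** A *tree-decomposition* of $G$ is a tree of nonempty sets of variables, called clusters. Both ends of each arc must lie in a common cluster, and the clusters containing any given variable must form a nonempty subtree. Its width is the largest cluster size minus one. The *tree-width* $w^*$ is the least width of a tree-decomposition. The *path-width* $pw^*$ is the least width of one whose tree is a path.

**AND/OR search trees.** The search tree $S_T$ of a legal tree $T$ starts at an OR node labeled by the root of $T$, and grows by two rules.

- Let an OR node $X$ be reached by a path that gives its ancestors the assignment $a$. It has an AND successor $\langle X,v\rangle$ for each $v\in D_X$ such that no function in the bucket of $X$ vanishes at $(a,v)$. The arc to this successor is weighted by the product of those functions at $(a,v)$.
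- An AND node $\langle X,v\rangle$ has an OR successor $Y$ for each child $Y$ of $X$ in $T$.

**Merging.** Two subtrees of $S_T$ are *identical* if they agree in shape, node labels and arc weights. Their roots can then be *merged*: we keep one, redirect the arcs entering the other to it, and discard what becomes unreachable. The resulting graph still unfolds to $S_T$, so it has the same solutions with the same weights. The *minimal AND/OR search graph* relative to $T$ has one node for each distinct subtree. When $T$ is a chain, it is called the *minimal OR search graph*.

## 3 A Local Rule for Merging Nodes

We give each variable a set of variables whose values the search remembers on reaching it.

DEFINITION **1 (keys)** *Let $T$ be a rooted tree on the nodes of $G$. Sets of variables $K_X$, one for each variable $X$, are* keys *for $T$ if:*

- **(K1)** *The key of the root is empty, and $K_Y\subseteq K_X\cup\{X\}$ whenever $Y$ is a child of $X$.*
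- **(K2)** *Every arc of $G$ joins some variable $X$ to a member of $K_X$.*

By (K1), $K_X$ contains only ancestors of $X$. Hence (K2) implies that $T$ is legal and that every function in the bucket of $X$ has its scope inside $K_X\cup\{X\}$.

**Example 1** *Let $G$ be the cycle $A,B,C,D$ with an extra arc $BE$. Let $T$ be the chain $A,B,C,D$ with $E$ added as a second child of $B$. Then $K_A=\emptyset$, $K_B=\{A\}$, $K_C=\{A,B\}$, $K_D=\{A,C\}$ and $K_E=\{B\}$ are keys. Variable $C$ remembers $A$ only to pass it on to $D$.*

**Proposition 1** *Given keys for $T$, the subtree of $S_T$ rooted at an OR node $X$, reached by an assignment $a$, is determined by $X$ and $a[K_X]$.*

**Proof.** We use induction from the leaves of $T$ to its root. For each $v\in D_X$, the pair $(a[K_X],v)$ assigns all of $K_X\cup\{X\}$. It therefore fixes the value of every function in the bucket of $X$, and with them the presence and weight of the arc to $\langle X,v\rangle$. By (K1) it also assigns $K_Y$ for each child $Y$ of $X$. By induction, it fixes the subtree rooted at each successor of $\langle X,v\rangle$. □

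## 4 The Size of AND/OR Search Graphs

It remains to find small keys.

### 4.1 The case of a given legal tree

DEFINITION **2 (context)** *Given a legal tree $T$, let $pa_X$ be the set of ancestors of $X$ that are adjacent to $X$ in the induced graph of $G^T$. The* parent-separators *$psa_X$ are the members of $pa_X$ that are also adjacent there to a descendant of $X$. The* context *of an OR node $X$ is the assignment that its path gives to $pa_X$. The context of an AND node $\langle X,v\rangle$ is the assignment that its path gives to $psa_X$.*

For AND nodes this is the context of [Dechter2004].

Let $Y$ be a child of $X$, and let $Z\in pa_Y$ with $Z\neq X$, so that $Z$ is an ancestor of $X$. Both $Z$ and $X$ are earlier neighbors of $Y$, the latter because $G^T$ contains $T$. By $(*)$, $Z$ is adjacent to $X$. As it is also adjacent to $Y$, it lies in $psa_X$. Thus

$$pa_Y\ \subseteq\ psa_X\cup\{X\}\ \subseteq\ pa_X\cup\{X\}.\tag{1}$$

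This inclusion gives the main theorem.

THEOREM **1** *Consider a graphical model with $n$ variables and domains of size at most $k$. Let $T$ be any legal tree and let $w=w_T(G)$.*

1. *Nodes of $S_T$ with the same label and the same context root identical subtrees.*
2. *Merging them leaves at most $k^w$ nodes per label, and so at most $nk^w$ OR nodes and $nk^{w+1}$ AND nodes.*

**Proof.** The sets $pa_X$ are keys. Condition (K1) holds by (1) and because the root has no ancestors. Condition (K2) holds because $T$ is legal and the induced graph contains $G$. Proposition 1 now gives part 1 for OR nodes. By (1), the label and context of an AND node fix the context of each of its successors, which gives part 1 for AND nodes.

The members of $pa_X$ are earlier neighbors of $X$, so $|psa_X|\le|pa_X|\le w$. Each label therefore has at most $k^w$ contexts. There are $n$ OR labels and at most $nk$ AND labels. □

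In [Dechter2004] a factor $k$ is treated as a constant when nodes are counted (see Example 1 there). Under that convention both counts are $O(n\cdot k^w)$, so Theorem 1 contains Theorems 8 and 9 of that paper.

### 4.2 Tree-width and path-width

Take a tree-decomposition of $G$ of width $t$ and root it, at an end if it is a path. Call a variable *new* in a cluster if it is absent from the parent cluster. In the root, all variables are new. Every variable is new in exactly one cluster, the top of its subtree. Two operations make every cluster have exactly one new variable.

1. While some cluster has no new variable, contract it into its parent, which contains it.
2. Then, while some cluster $C$ has several new variables, pick one of them, $Y$, and insert $C\setminus\{Y\}$ directly above $C$. Now only $Y$ is new in $C$, and the others are new in the inserted cluster.

Both loops terminate. Each operation preserves the decomposition properties, does not increase the width, and keeps a chain a chain.

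Name each cluster $C_X$ after its new variable $X$. The decomposition is now a rooted tree $T$ on the variables, and we claim that the sets $K_X=C_X\setminus\{X\}$ are keys for it. Condition (K1) restates that only $Y$ is new in $C_Y$. For (K2), take an arc of $G$ and a highest cluster $C_X$ containing both its ends. One end is new in that cluster, so it is $X$, and the other lies in $K_X$. We get:

THEOREM **2** *If the primal graph has a tree-decomposition of width $t$, then some legal tree has a minimal AND/OR search graph with at most $nk^t$ OR nodes and $nk^{t+1}$ AND nodes. If the decomposition is a path, the tree can be taken to be a chain.*

**Proof.** The keys just constructed have at most $t$ members. By Proposition 1, the OR nodes root at most $nk^t$ distinct subtrees. Every AND node is one of the at most $k$ successors of an OR node. □

Choosing optimal decompositions gives Corollary 1 of [Dechter2004].

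**Corollary 1** *For some legal tree, the minimal AND/OR search graph has at most $n(k+1)k^{w^*}$ nodes. For some chain, the minimal OR search graph has at most $n(k+1)k^{pw^*}$ nodes.* □

If path-width is instead defined as the least $w_T(G)$ over chains $T$, the second bound follows directly from Theorem 1. The two definitions can differ. A star with three leaves has $pw^*=1$. Adding any spanning path to it produces at least four arcs on four nodes, so every chain has $w_T(G)\ge 2$.

### 4.3 Tightness

The following example is not needed for the proofs above. It shows that both counts in Theorem 1 are attained within a factor of 4, for every $w\ge2$ and $k\ge 2$. In particular, the number of AND nodes is not $O(n\cdot k^w)$ with a constant independent of $k$.

**Example 2** *Let $m\ge w\ge2$, and let all domains have size $k$. The tree $T$ begins with a chain $A_1,\dots,A_w$. Variable $A_w$ has children $X_1,\dots,X_m$, and each $X_i$ has two leaf children $Y_i$ and $Z_i$. Thus $n=w+3m\le4m$. For each $i$ there are two functions, with scopes*

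$$\{A_2,\dots,A_w,X_i,Y_i\}\quad\text{and}\quad\{A_1,\dots,A_{w-1},X_i,Z_i\}.$$

*The entries of each function are positive and pairwise distinct.*

*The tree is legal, and the induced graph adds arcs only among the $A_j$. Each of $X_i,Y_i,Z_i$ has exactly $w$ earlier neighbors and each $A_j$ has fewer, so $w_T(G)=w$. All assignments are consistent, and the weights below a node $\langle X_i,v\rangle$ reveal the values of all the $A_j$. Hence no two OR nodes $X_i$, and no two AND nodes $\langle X_i,v\rangle$, root identical subtrees. Even the minimal graph relative to $T$ has at least $mk^w\ge nk^w/4$ OR nodes and $mk^{w+1}\ge nk^{w+1}/4$ AND nodes.*

## 5 Conclusions, Discussion, Related Work

The bound for a given legal tree follows from one induction, Proposition 1, and one inclusion, (1). A single further construction handles tree-width and path-width together. The saving over the established argument is modest, since that argument is not long. It consists in dropping the separation step and the two width identities: we never have to compute the induced width of the tree that we construct. We claim no new bound and no new technique.

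**Relationship with earlier accounts.** The bounds are due to [Dechter2004] and were developed in [Dechter & Mateescu2007]. They build on the caching schemes of [Bayardo & Miranker1996] and [Darwiche2001]. The form $O(nk^{w+1})$ appears in later work, for example [Dechter et al.2024].

In [Mateescu et al.2008], the context of an OR node $X$ consists of the ancestors adjacent in $G$ to $X$ or to a descendant of $X$. These sets satisfy (K1) and (K2) by their definition. They are also contained in any other keys for $T$: if an ancestor $Z$ of $X$ is adjacent to a variable $W$ at or below $X$, then (K2) puts $Z$ in $K_W$, and (K1) carries it up to $K_X$. Our bounds therefore hold for merging by those contexts too.

**Relationship with factorised databases.** The closest precedent for our argument is [Olteanu & Závodný2015]. The term *key*, condition (K1), and the sharing of subexpressions according to key values come from their d-trees, which they also relate to tree-decompositions. They apply these ideas to representations of query answers. We apply them to the search tree itself, including its dead-ends and weights.

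**Relationship with elimination.** The inclusion $pa_Y\subseteq pa_X\cup\{X\}$ is a classical property of elimination trees [Liu1990]. In bucket elimination it says that a message fits in the bucket that receives it. Proposition 1 can be read as bucket elimination in which the messages are subtrees, in line with the correspondence between search and elimination in [Mateescu & Dechter2005].

**Relationship with decompositions.** The normal form in Section 4.2 is standard. Tree-decompositions with one new variable per cluster underlie, for instance, the separation forests of [Bojańczyk & Pilipczuk2017].

## References

[Bayardo & Miranker1996] Bayardo, R., and Miranker, D. 1996. A complexity analysis of space-bounded learning algorithms for the constraint satisfaction problem. In *AAAI'96*, 298–304.

[Bojańczyk & Pilipczuk2017] Bojańczyk, M., and Pilipczuk, M. 2017. Optimizing tree decompositions in MSO. arXiv:1701.06937.

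[Darwiche2001] Darwiche, A. 2001. Recursive conditioning. *Artificial Intelligence* 126:5–41.

[Dechter2004] Dechter, R. 2004. AND/OR search spaces for graphical models. Technical report, University of California, Irvine.

[Dechter & Mateescu2004] Dechter, R., and Mateescu, R. 2004. Mixtures of deterministic-probabilistic networks and their AND/OR search space. In *UAI'04*. arXiv:1207.4119.

[Dechter & Mateescu2007] Dechter, R., and Mateescu, R. 2007. AND/OR search spaces for graphical models. *Artificial Intelligence* 171:73–106.

[Dechter et al.2024] Dechter, R., et al. 2024. Graph-based complexity for causal effect by empirical plug-in. arXiv:2411.10008.

[Liu1990] Liu, J. W. H. 1990. The role of elimination trees in sparse factorization. *SIAM Journal on Matrix Analysis and Applications* 11:134–172.

[Mateescu & Dechter2005] Mateescu, R., and Dechter, R. 2005. The relationship between AND/OR search and variable elimination. In *UAI'05*. arXiv:1207.1407.

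[Mateescu et al.2008] Mateescu, R.; Dechter, R.; and Marinescu, R. 2008. AND/OR multi-valued decision diagrams (AOMDDs) for graphical models. *Journal of Artificial Intelligence Research* 33:465–519.

[Olteanu & Závodný2015] Olteanu, D., and Závodný, J. 2015. Size bounds for factorised representations of query results. *ACM Transactions on Database Systems* 40(1).
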